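# Low Rank and Sparse Matrix Reconstruction under Large Isometry Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We recover a rank-$k$ matrix and an $s$-sparse matrix from noisy linear measurements of their sum. Kyrillidis and Cevher proved linear convergence for this problem when, among other conditions, the joint restricted isometry constant satisfies $\delta_{3k+2s}\le0.07$. Their proof assumes that all iterates stay incoherent. We give two algorithms that need no assumption on the iterates. Let $\mu$ be the incoherence of the low rank part and $\alpha$ the fraction of corrupted entries per row and column. The first algorithm uses semidefinite programs and converges linearly whenever
$$2\sqrt{\alpha\mu k}+\frac{2\delta_{rk+rs}}{(r-1)(1-\delta_{rk+rs})}<1$$
for some integer $r\ge2$. This condition reaches both identifiability limits, $\alpha\mu k<1/4$ and $\delta<1$. The second algorithm is a memory-based first-order method that runs in nearly linear time. It converges for every $\delta_{3k+2s}<1/\sqrt2$ once $\alpha\mu k$ is below a constant depending only on $\delta_{3k+2s}$. Neither error bound depends on the dimensions or on the condition number of the signal.

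## I. Introduction

Video sequences, hyperspectral images and many other data sets are modeled as a low rank matrix plus a few gross errors. We want to separate the two parts from compressed observations.

**Problem.** *Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and the data*
$$y=\mathcal A(L^*+M^*)+\varepsilon,$$
*estimate $L^*$ and $M^*$, where $\varepsilon$ is arbitrary and:*

- *$\operatorname{rank}L^*\le k$, and the projectors $P_*,Q_*$ onto its column and row spaces satisfy $\|P_*e_i\|^2\le\mu k/m$ and $\|Q_*e_j\|^2\le\mu k/n$ for all $i,j$;*
- *$M^*$ has at most $s$ nonzero entries, with at most $\alpha m$ in each column and $\alpha n$ in each row.*

We take $k,s,\mu\ge1$ and $\alpha>0$, and put $\theta=\alpha\mu k$. We say that $\mathcal A$ has the *restricted isometry property (RIP) of order $(k',s')$ with constants $(\delta,\xi)$* if
$$\big|\,\|\mathcal A(L+M)\|_2^2-\|L+M\|_F^2\,\big|\le\delta\|L+M\|_F^2+\xi\big(\|L\|_F^2+\|M\|_F^2\big)\tag{1}$$
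whenever $\operatorname{rank}L\le k'$ and $\|M\|_0\le s'$. For $\xi=0$, the least such $\delta$ is the joint constant $\delta_{k'+s'}$. A small slack $\xi>0$ weakens the hypothesis and makes it easy to verify for random maps.

### A. Sparse or low rank signals

Suppose only one component is present. Cai and Zhang [3] showed that $\ell_1$ minimization succeeds if $\delta_{rs}<\sqrt{1-1/r}$, and nuclear norm minimization if $\delta_{rk}<\sqrt{1-1/r}$. Both bounds are sharp for these programs when $r\ge4/3$. The same threshold governs the LASSO [4].

### B. Superpositions of the two models

With $\mathcal A$ the identity, the problem is robust PCA [5]. Adversarial supports can then be handled when $\theta$ is a small constant [7], [8]; see also [6].

For compressive maps, Waters et al. [2] introduced SpaRCS. Kyrillidis and Cevher [1, Theorem 1] proved that it converges linearly when $\delta_{4s}\le0.075$, $\delta_{4k}\le0.04$ and $\delta_{3k+2s}\le0.07$. As they point out, they also need every iterate to be incoherent, which they cannot guarantee. This obstacle is real. If $\mathcal A$ is the identity, $L^*=0$ and $M^*$ is a single spike, SpaRCS puts the spike into both components, removes it from both, and repeats.

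Three later results are closest to ours.

- Wright et al. [9] analyze a convex program for random errors and a uniformly random measurement subspace. They oversample the degrees of freedom by a factor $\log^2m$.
- Zhang et al. [10] analyze factored gradient descent, under conditions involving the condition number of $L^*$.
- Tanner and Vary [11] require an isometry constant below $1/7$ at order $(4k,2s)$ for a convex program. For a thresholding method they require $1/5$ at order $(3k,3s)$, given a robust PCA projection as a subroutine. Their model differs from ours: the RIP is restricted to incoherent matrices, and $s\lesssim mn/(\mu k)^2$ replaces the row and column bounds.

### C. Contributions

We improve [1, Theorem 1] in two ways. Both use new algorithms, start from zero, allow adversarial supports, and assume nothing about the iterates.

- Theorem 1 gives an explicit trade-off between the isometry constant and the corruption level. Every $\theta<1/4$ and every $\delta<1$ are allowed together, at a sufficiently large constant multiple of the order $(k,s)$. Neither limit can be raised.
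- Theorem 2 raises $0.07$ to $1/\sqrt2$ at the same order $(3k,2s)$, in nearly linear time. More generally, it attains the one-component threshold $\sqrt{1-1/r}$ at order $((r+1)k,rs)$.

Section II describes the first algorithm and Section III analyzes it. Section IV treats the fast method, and Section V gives examples. Proofs are in the Appendix.

**Notation.** For a pair $x=(L,M)$, put $\|x\|^2=\|L\|_F^2+\|M\|_F^2$, $\Sigma x=L+M$ and $\mathcal Bx=\mathcal A\Sigma x$. Thus $\mathcal B^*\zeta=(\mathcal A^*\zeta,\mathcal A^*\zeta)$. We write $x^*=(L^*,M^*)$, and denote the components of a pair $\Delta$ by $\Delta_L,\Delta_M$. Unmarked norms are Euclidean or Frobenius norms, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_1$ is entrywise. The symbol $\circ$ is the entrywise product, $P^\perp=I-P$, and $S_F$ is the restriction of $S$ to an index set $F$. The symbol $\lesssim$ hides an absolute constant.

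## II. The Proximal Moment Algorithm

Consider variables $L,M,W\in\mathbb R^{m\times n}$ and a symmetric $Q\in\mathbb R^{n\times n}$, with $x=(L,M)$. Let $R_0$ be any upper bound on $\|x^*\|$, and impose
$$\begin{gathered}Q^2=Q,\quad LQ=L,\quad W\circ W=W,\quad W\circ M=M,\quad \|x\|^2\le R_0^2,\\ \operatorname{tr}Q\le k,\quad Q_{jj}\le\frac{\mu k}n,\quad\sum_{i,j}W_{ij}\le s,\quad\sum_iW_{ij}\le\alpha m,\quad\sum_jW_{ij}\le\alpha n.\end{gathered}\tag{2}$$
A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 6 with the following properties, required whenever the degrees permit:

- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$;
- $\tilde{\mathbb E}[fc]=0$ for each equation $c=0$ in (2);
- $\tilde{\mathbb E}[f^2c]\ge0$ for each inequality $c\ge0$ in (2).

These functionals form a compact convex set with a semidefinite description of polynomial size [12]. Evaluation at $(L^*,M^*,W_*,Q_*)$ is one of them, where $W_*$ is the indicator of the support of $M^*$. Using such relaxations to turn identifiability proofs into algorithms is a known approach in robust statistics [13].

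Given $q,\phi\in(0,1)$ and $\delta<1$, define
$$\lambda=\frac{(1-\delta)q}{1+q},\qquad\mathcal N(x)=\|\Sigma x\|^2+q\phi\|x\|^2 .$$

> **Algorithm 1.** Set $x_0=0$. For $i=0,1,\dots$:
> 1. Find a pseudo-expectation minimizing $\|y-\mathcal B\,\tilde{\mathbb E}x\|^2+\lambda\,\tilde{\mathbb E}\,\mathcal N(x-x_i)$.
> 2. Set $x_{i+1}=\tilde{\mathbb E}x$.

Each iteration solves one semidefinite program.

## III. Improved Convergence Guarantees

**Theorem 1.** *Let $r\ge2$ be an integer, and let $\mathcal A$ have the RIP of order $(rk,rs)$ with constants $(\delta,\xi)$, $\delta<1$. If*
$$\frac{2\delta}{(r-1)(1-\delta)q}\le\phi\le1-2\sqrt\theta-\frac{2\xi}\lambda,\tag{3}$$
*then the iterates of Algorithm 1 satisfy*
$$\mathcal N(x_{i+1}-x^*)\le q\,\mathcal N(x_i-x^*)+\frac{1+q}{1-\delta}\|\varepsilon\|^2 .$$
*In particular,*
$$\limsup_i\|x_i-x^*\|^2\le\frac{1+q}{q(1-q)(1-\delta)\phi}\,\|\varepsilon\|^2 .$$
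*For $\xi=0$, parameters satisfying (3) exist whenever*
$$2\sqrt\theta+\frac{2\delta}{(r-1)(1-\delta)}<1.$$

For comparison, the recursion in [1] has rate about $0.49$ and a limiting error bound above $8.6\|\varepsilon\|$ for each component. Assume only $\delta_{2k+2s}\le0.07$, in the squared form used in the proofs of [1], and $\theta\le0.01$. Then $q=0.2$ and $\phi=0.8$ give rate $\sqrt q<0.45$ and limiting error below $3.2\|\varepsilon\|$ for both components together.

The proof has two ingredients. For a pseudo-expectation, write
$$\bar x=\tilde{\mathbb E}x,\qquad\Delta=\bar x-x^*,\qquad v=\tilde{\mathbb E}\|x-\bar x\|^2,\qquad v_\Sigma=\tilde{\mathbb E}\|\Sigma(x-\bar x)\|^2 .$$

### A. Separation of the two components

**Lemma 1 (Limited cancellation).** $\ \|\Sigma\Delta\|^2+v_\Sigma\ge(1-2\sqrt\theta)(\|\Delta\|^2+v)$.

### B. Isometry for relaxed estimates

The RIP need not have a low-degree proof, so we cannot apply it under $\tilde{\mathbb E}$. Instead, we write $\bar x$ as the mean of actual low rank and sparse pairs. The variance bound is that of the $k$-support norm [15], and the averaging is Maurey's empirical method; compare [14].

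**Lemma 2 (Isometry up to the variance).** *Under the RIP assumed in Theorem 1,*
$$\|\mathcal B\Delta\|^2\ge(1-\delta)\|\Sigma\Delta\|^2-\xi\|\Delta\|^2-\frac{2(\delta+\xi)}{r-1}\,v .$$

The proximal term in Algorithm 1 is weighted to pay for the variances in both lemmas.

## IV. A Memory-Based First-Order Framework

We now replace the semidefinite program by first-order steps. Fix an integer $N\ge4$. The method uses three operations.

**Trimming.** Put $\beta^2=N\mu k/n$. For a compact SVD $L=U\operatorname{diag}(\sigma_a)V^T$, define
$$\gamma_j(t)=V\operatorname{diag}\Big(\frac{\sigma_a^2}{\sigma_a^2+t}\Big)V^Te_j .$$
This is the ridge regression of column $j$ of $L$ on all columns of $L$. Set $\lambda_j=0$ if $\|\gamma_j(0)\|\le2\beta$. Otherwise choose $\lambda_j>0$ with $\beta\le\|\gamma_j(\lambda_j)\|\le2\beta$. Let $\Gamma$ have columns $\gamma_j=\gamma_j(\lambda_j)$.

Let $\widehat M$ be obtained from $M$ by keeping the $(N^2+1)\lfloor\alpha m\rfloor$ entries of largest magnitude in each column, and then the $(N^2+1)\lfloor\alpha n\rfloor$ largest in each row. Define $\mathcal T(L,M)=(L\Gamma,\widehat M)$.

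**Projection.** Given radii $\tau=(\tau_1,\tau_2)$, the map $\mathcal P_\tau$ projects the second component of a pair onto the $\ell_1$ ball of radius $\tau_2$. For the first component $Y$, it finds an orthogonal projector $\Pi$ of rank at most $K=(N^2+1)k$ with
$$\|\Pi Y\|^2\ge\sum_{a\le K}\sigma_a(Y)^2-kN^{-2}\sigma_{K+1}(Y)^2.\tag{4}$$
It then projects $\Pi Y$ onto the nuclear norm ball of radius $\tau_1$.

**Scoring.** Put $\rho(x)=\|y-\mathcal Bx\|+\|x-\mathcal Tx\|$.

> **Algorithm 2.** Set $x_0=0$. Given $x_i=(L_i,M_i)$, put $\rho=\rho(x_i)$.
> 1. For all integers $|j_1|,|j_2|\le N$ for which the radii
> $$\tau_1=\|L_i\|_*+j_1\rho\sqrt{k/N},\qquad\tau_2=\|M_i\|_1+j_2\rho\sqrt{s/N}$$
> are nonnegative, set $z_0=x_i$ and $\zeta_0=0$. For $t=1,\dots,N$, compute
> $$w_t=\mathcal P_\tau\big(z_{t-1}+\mathcal B^*\zeta_{t-1}/N\big),\qquad\zeta_t=\zeta_{t-1}+y-\mathcal Bw_t,\qquad z_t=\mathcal Tw_t .$$
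> 2. For each run, form $\bar w=\frac1N\sum_tw_t$. The best rank-$k$ and $s$-sparse approximations of its two components form a candidate.
> 3. Let $x_{i+1}$ have the least score among $x_i$ and the candidates.

Accumulating residuals in $\zeta_t$ is the idea of Bregman iteration [18]. Thresholding with an enlarged budget comes from [17]. The closest relative of the ridge step that we know is the scaled projection of [16], which acts on factors near the solution. Our estimate for the ridge step is global.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ be an integer, $0<g\le1/2$ and $N=\lceil Cr^6/g^2\rceil$. Let $\mathcal A$ have the RIP of order $((r+1)k,rs)$ with constants $(\delta,\xi)$, where $\delta<1$ and*
$$\frac{\delta^2}{1-\delta^2}\le(1-g)(r-1),\qquad\xi\le\frac1N,\qquad\theta\le\frac1{N^4}.\tag{5}$$
*Then each iteration of Algorithm 2 satisfies*
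$$\|x_{i+1}-x^*\|\le\tfrac1{10}\|x_i-x^*\|+N\|\varepsilon\| .$$
*An iteration can be carried out, with probability at least $1-(mn)^{-10}$, using $O(N^3)$ applications of $\mathcal A$ and $\mathcal A^*$ and $N^{O(1)}\big(p+mnk\log^2(mn)\big)$ further operations.*

The first condition in (5) holds for some $g$ exactly when $\delta<\sqrt{1-1/r}$. For $r=2$ and $\xi=0$, this reads $\delta_{3k+2s}<1/\sqrt2$. The algorithm does not need the noise level. As usual, we count the SVD of an $a\times b$ matrix as $O(ab\min\{a,b\})$ operations.

The following lemmas assume the hypotheses of Theorem 2. We measure the interaction of the two errors by
$$\chi(\Delta)=\max\Big\{|\langle\Delta_L,\Delta_M\rangle|,\ \max_{\Pi,F}\big|\langle\Pi P_*^\perp\Delta_LQ_*^\perp,(\Delta_M)_F\rangle\big|\Big\},$$
where $\Pi$ ranges over orthogonal projectors and $F$ over index sets. This is a seminorm in each component separately, and $\chi(\Delta)\le\|\Delta_L\|\|\Delta_M\|$.

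**Lemma 3 (Trimming).** *For every pair $x$,*
$$(1-2/N)\|\mathcal Tx-x^*\|^2+\tfrac14\|x-\mathcal Tx\|^2\le\|x-x^*\|^2.\tag{6}$$
*If $w_1,\dots,w_T$ lie within distance $R$ of $x^*$, their average $\bar w$ satisfies*
$$\chi(\bar w-x^*)\lesssim\frac{R^2}{\sqrt N}+\frac RT\sum_t\|w_t-\mathcal Tw_t\|.\tag{7}$$

Lemma 3 takes the place of the assumption on the iterates in [1]. The next lemma extends the argument of [3] to two components.

**Lemma 4 (Error bound on norm balls).** *If $\|L\|_*\le\|L^*\|_*+\omega\sqrt k$ and $\|M\|_1\le\|M^*\|_1+\omega\sqrt s$ with $\omega\ge0$, then $\Delta=(L,M)-x^*$ satisfies*
$$\|\mathcal B\Delta\|+\|\Delta_L\|_*/\sqrt k\lesssim\|\Delta\|+\omega,\tag{8}$$
$$\|\Delta\|\lesssim\frac rg\big(\|\mathcal B\Delta\|+\omega\big)+\sqrt{\frac rg\,\chi(\Delta)}.\tag{9}$$

**Lemma 5 (Error reduction in one run).** *Suppose that $\|x_i-x^*\|\le R$ and $\|\varepsilon\|\le R/\sqrt N$, and that*
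$$0\le\tau_1-\|L^*\|_*\le R\sqrt{k/N},\qquad0\le\tau_2-\|M^*\|_1\le R\sqrt{s/N}.$$
*Then $\|\bar w-x^*\|\lesssim\sqrt{r/g}\;N^{-1/4}R$.*

**Lemma 6 (The score measures the error).** *There is an absolute constant $C_0\ge1$ such that every $x=(L,M)$ with $\operatorname{rank}L\le k$ and $\|M\|_0\le s$ satisfies*
$$\rho(x)\le4\|x-x^*\|+\|\varepsilon\|,\qquad\|x-x^*\|\le C_0\sqrt r\,\big(\rho(x)+\|\varepsilon\|\big).$$

## V. Examples

**Gaussian measurements.** Let $\mathcal A$ have independent Gaussian entries of mean zero and variance $1/p$. Let $T$ be a bounded symmetric set of Gaussian width $w(T)$. The matrix deviation inequality [20] states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{X\in T}\big|\|\mathcal AX\|-\|X\|\big|\lesssim\Big(w(T)+u\sup_{X\in T}\|X\|\Big)\Big/\sqrt p .$$
Take $T=\{\Sigma x:\|x\|\le1,\ \operatorname{rank}L\le3k,\ \|M\|_0\le2s\}$. Its radius is at most $\sqrt2$, and the standard width bounds for the two summands give
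$$w(T)^2\lesssim d:=k(m+n)+s\log(emn/s).$$
Hence (1) holds with $\delta=0$ and any given $\xi\in(0,1)$ once $p\ge C'd/\xi^2$, with failure probability at most $2e^{-c\xi^2p}$.

In Theorem 1, take $r=2$, $q=1/4$, $\phi=(1-2\sqrt\theta)/2$ and $\xi=\phi/10$. Then $O\big(d/(1-4\theta)^2\big)$ measurements suffice for all admissible pairs simultaneously, for any $\theta<1/4$. Theorem 2 needs $O(d)$ measurements when $\theta$ is below an absolute constant.

**The limits of Theorem 1.** The value $\delta=1$ allows $\mathcal A=0$. Recovery also fails at $\theta=1/4$, even when $\mathcal A$ is the identity.

To see this, let $m=n$ be divisible by 4, and let $u$ consist of $n/2$ ones followed by $n/2$ minus ones. Both $\mathbf1\mathbf1^T$ and $uu^T$ have $k=\mu=1$. Their difference is supported on the two off-diagonal blocks. A checkerboard pattern splits it as $M'-M$, where each term has $n/4$ nonzero entries in every row and column. Thus $\mathbf1\mathbf1^T+M=uu^T+M'$ has two admissible decompositions with $\alpha=1/4$.

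## VI. Conclusions

Low rank and sparse components can be separated from compressed data without assumptions on the iterates. Theorem 1 does so up to the identifiability limits. Theorem 2 does so in nearly linear time at the isometry threshold of $\ell_1$ minimization.

The results are theoretical. The semidefinite programs are large, and the constant $N$ is far from practical. We do not claim that the trade-off in Theorem 1 is optimal at a fixed $r$. Our worst-case model also excludes the regime of [5], [9], in which a constant fraction of random errors is combined with large rank.

## VII. Appendix

We use the following fact twice. It holds because the polytope in question has integral vertices; compare [3, Lemma 1.1].

**(F)** A vector with entries in $[0,1]$ and sum at most an integer $\ell$ is the expected indicator of a random set of size at most $\ell$.

### A. Proof of Lemma 1

Write $\equiv$ for equality modulo the equations in (2). Put
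$$D=L-L^*,\qquad S=M-M^*,\qquad Z=W+W_*-W\circ W_*.$$
Then $Z\circ Z\equiv Z$ and $Z\circ S\equiv S$.

Let $G_j$ be column $j$ of $P_*D$, and let $F_i$ be row $i$ of $P_*^\perp D=P_*^\perp L$. Since $LQ\equiv L$,
$$D_{ij}\equiv\langle P_*e_i,G_j\rangle+\langle F_i,Qe_j\rangle .$$
The inequality $(a+b)^2\le2a^2+2b^2$ and the Cauchy–Schwarz inequality both have remainders that are sums of squares. Multiply them by $Z_{ij}^2$, and use $\|Qe_j\|^2\equiv Q_{jj}\le\mu k/n$. Within degree 6, this gives
$$\tilde{\mathbb E}Z_{ij}^2D_{ij}^2\le2\,\tilde{\mathbb E}Z_{ij}\Big(\frac{\mu k}m\|G_j\|^2+\frac{\mu k}n\|F_i\|^2\Big).$$
On the right we may replace $Z$ by $W+W_*$, because each entry of the difference is zero or equivalent to $W_{ij}^2$. Summing and using the row and column constraints yields
$$\tilde{\mathbb E}\|Z\circ D\|^2\le4\theta\,\tilde{\mathbb E}\Big(\sum_j\|G_j\|^2+\sum_i\|F_i\|^2\Big)=4\theta\,\tilde{\mathbb E}\|D\|^2 .$$
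Now expand $\tilde{\mathbb E}\|2\sqrt\theta\,S+Z\circ D\|^2\ge0$ to get
$$-2\tilde{\mathbb E}\langle D,S\rangle\le2\sqrt\theta\;\tilde{\mathbb E}\big(\|D\|^2+\|S\|^2\big).$$
Therefore $\tilde{\mathbb E}\|\Sigma(x-x^*)\|^2\ge(1-2\sqrt\theta)\,\tilde{\mathbb E}\|x-x^*\|^2$. Splitting each side into squared mean and variance proves the lemma. ∎

### B. Proof of Lemma 2

Write $\bar x=(\bar L,\bar M)$, and diagonalize $\tilde{\mathbb E}Q=\sum_a\pi_af_af_a^T$. The constraints give $0\le\pi_a\le1$ and $\sum_a\pi_a\le k$. For every constant matrix $Y$,
$$0\le\tilde{\mathbb E}\|L-YQ\|^2=\tilde{\mathbb E}\|L\|^2-2\langle Y,\bar L\rangle+\sum_a\pi_a\|Yf_a\|^2 .$$
Minimizing over $Y$ shows that $\bar Lf_a=0$ when $\pi_a=0$, and that
$$\sum_{\pi_a>0}\|\bar Lf_a\|^2/\pi_a\le\tilde{\mathbb E}\|L\|^2.$$
By (F), draw a set $J$ of size at most $k$ with marginals $\pi_a$, and put $L'=\sum_{a\in J}\bar Lf_af_a^T/\pi_a$. Then $\operatorname{rank}L'\le k$, $\mathbb EL'=\bar L$ and $\mathbb E\|L'\|^2\le\tilde{\mathbb E}\|L\|^2$.

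Apply the same argument to $\tilde{\mathbb E}\|M-Y\circ W\|^2$, with marginals $\tilde{\mathbb E}W_{ij}$. It gives an $s$-sparse $M'$ with $\mathbb EM'=\bar M$ and $\mathbb E\|M'\|^2\le\tilde{\mathbb E}\|M\|^2$.

Draw $L'$ and $M'$ independently, and put $x'=(L',M')$. Then $x'$ and $\Sigma x'$ have the same variance $v'\le v$. The upper RIP bound, applied to the difference of two independent copies, shows that $\mathcal Bx'$ has variance at most $(1+\delta+\xi)v'$.

Let $x''$ be the average of $r-1$ independent copies of $x'$. The lower RIP bound applies to $x''-x^*$. Taking expectations gives
$$\|\mathcal B\Delta\|^2+\frac{(1+\delta+\xi)v'}{r-1}\ge(1-\delta)\|\Sigma\Delta\|^2-\xi\|\Delta\|^2+\frac{(1-\delta-\xi)v'}{r-1}.$$
Since $v'\le v$, the lemma follows. ∎

### C. Proof of Theorem 1

Let $\tilde{\mathbb E}$ be the minimizer, so that $\Delta=x_{i+1}-x^*$. Let $\Phi(t)$, $0\le t\le1$, be the objective along the segment from $\tilde{\mathbb E}$ to evaluation at the true pair. This is a quadratic with leading coefficient $\|\mathcal B\Delta\|^2$ and $\Phi'(0)\ge0$. Hence $\Phi(1)\ge\Phi(0)+\|\mathcal B\Delta\|^2$.

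Since $\Phi(0)\ge\lambda(v_\Sigma+q\phi v)$, we obtain
$$\|\varepsilon\|^2+\lambda\mathcal N(x_i-x^*)\ge\|\mathcal B\Delta\|^2+\lambda v_\Sigma+\lambda q\phi v.\tag{10}$$
Lemma 1 and (3) give
$$\lambda v_\Sigma\ge(\lambda\phi+2\xi)(\|\Delta\|^2+v)-\lambda\|\Sigma\Delta\|^2.$$
Together with Lemma 2, this bounds the right side of (10) from below by
$$(1-\delta-\lambda)\|\Sigma\Delta\|^2+\lambda\phi\|\Delta\|^2+\Big(\lambda(1+q)\phi-\frac{2\delta}{r-1}\Big)v .$$
The coefficient of $v$ is nonnegative by (3), and $1-\delta-\lambda=\lambda/q$. So the expression is at least $(\lambda/q)\mathcal N(\Delta)$. Multiplying (10) by $q/\lambda$ gives the recursion. The limiting bound follows from $\mathcal N(x)\ge q\phi\|x\|^2$.

For the last assertion, take $\phi=1-2\sqrt\theta$ and $q$ close to 1. ∎

### D. Proof of Lemma 3

*Low rank part.* Put $H=L-L\Gamma$ and $\Lambda=\sum_j\lambda_j$. The definition of $\gamma_j$ gives $L^THe_j=\lambda_j\gamma_j$ and
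$$H=U(\Psi\circ V^T)\operatorname{diag}(\sqrt{\lambda_j}),\qquad\Psi_{aj}=\frac{\sigma_a\sqrt{\lambda_j}}{\sigma_a^2+\lambda_j}=\int_0^\infty\sigma_ae^{-t\sigma_a^2}\cdot\sqrt{\lambda_j}\,e^{-t\lambda_j}\,dt .$$
Each of the two factors in the integrand has squared $L^2$ norm at most $1/2$. So for unit vectors $f,f'$, Cauchy–Schwarz gives
$$|f^T(\Psi\circ V^T)f'|\le\int_0^\infty\big\|(\sigma_ae^{-t\sigma_a^2}f_a)_a\big\|\,\big\|(\sqrt{\lambda_j}e^{-t\lambda_j}f'_j)_j\big\|\,dt\le\tfrac12 .$$
Consequently
$$\|HQ_*\|^2\le\tfrac14\sum_j\lambda_j\|Q_*e_j\|^2\le\frac{\beta^2\Lambda}{4N}.$$
We have $L^*=LQ_*-(L-L^*)Q_*$ and $\|Q_*e_j\|\le\beta/2$. Also $\|\gamma_j\|\ge\beta$ whenever $\lambda_j>0$. Therefore
$$\begin{aligned}\langle H,L^*-L\Gamma\rangle&=\sum_j\lambda_j\langle\gamma_j,Q_*e_j-\gamma_j\rangle-\langle HQ_*,L-L^*\rangle\\&\le-\frac{\beta^2\Lambda}2+\sqrt{\frac{\beta^2\Lambda}{4N}}\,\|L-L^*\|\le\frac{\|L-L^*\|^2}{8N}.\end{aligned}$$
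Expanding $\|L-L^*\|^2=\|H+(L\Gamma-L^*)\|^2$ now gives
$$\|L\Gamma-L^*\|^2+\|H\|^2\le\Big(1+\frac1{4N}\Big)\|L-L^*\|^2.\tag{11}$$

*Sparse part.* Let $z^*$ be a $d$-sparse vector. Let $\hat z$ keep the $(N^2+1)d$ largest entries of a vector $z$, on a set $J$. Let $c$ be the largest discarded magnitude, or zero if nothing is discarded. If $c>0$, at least $N^2d$ kept entries lie outside the support of $z^*$. Thus
$$2\langle z-\hat z,z^*-\hat z\rangle\le2c\sqrt d\,\|z^*_{J^c}\|\le\frac{N^2dc^2+\|z^*_{J^c}\|^2}N\le\frac{\|\hat z-z^*\|^2}N .$$
It follows that $(1-1/N)\|\hat z-z^*\|^2+\|z-\hat z\|^2\le\|z-z^*\|^2$. Apply this to the columns and then to the rows. Together with (11), this proves (6).

*Interaction.* Take any $L,M$, and put $D=L\Gamma-L^*$. Let $S$ be any restriction of $\widehat M-M^*$. Each row of $S$ has at most $3N^2\alpha n$ nonzero entries. If the columns of $\Gamma'$ have norm at most $2\beta$, then for every matrix $E$,
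$$|\langle E\Gamma',S\rangle|\le2\beta\sum_i\|e_i^TE\|\,\|e_i^TS\|_1\lesssim\sqrt{N^3\theta}\,\|E\|\|S\|\le\frac{\|E\|\|S\|}{\sqrt N}.$$
This applies to $\Gamma'=\Gamma$ and to $\Gamma'=Q_*$. The transposed argument gives the same bound for $\langle P_*E,S\rangle$. Now
$$D=P_*D+P_*^\perp(L-L^*)\Gamma,\qquad\Pi P_*^\perp DQ_*^\perp=\Pi P_*^\perp(L-L^*)\Gamma-\Pi P_*^\perp DQ_* .$$
Using (6), we conclude that $\chi(\mathcal Tx-x^*)\lesssim\|x-x^*\|^2/\sqrt N$ for every $x$.

Apply this bound to each pair $((w_t)_L,(w_{t'})_M)$, and average over $t,t'$. The average $\bar z$ of the $\mathcal Tw_t$ then satisfies $\chi(\bar z-x^*)\lesssim R^2/\sqrt N$. Replacing $\bar z$ by $\bar w$ changes $\chi$ by $O(R\|\bar w-\bar z\|)$, which proves (7). ∎

### E. Proof of Lemma 4

From here on, increase $\delta$ until the first condition in (5) is an equality. Then
$$\delta>\tfrac12,\qquad1-\delta^2\ge\frac1r,\qquad1-\delta\ge\frac1{2r}\ge\xi .$$
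In particular, $\|\mathcal Bx\|\le2\|x\|$ for every pair covered by the RIP.

*Tails.* Let $\Omega$ be the support of $M^*$. Put $T_L=P_*^\perp\Delta_LQ_*^\perp$ and $T_M=(\Delta_M)_{\Omega^c}$. The pinching inequality $\|L\|_*\ge\|P_*LQ_*\|_*+\|T_L\|_*$ and its entrywise analogue give
$$\|T_L\|_*\le\sqrt k\,\big(\|P_*\Delta_LQ_*\|+\omega\big),\qquad\|T_M\|_1\le\sqrt s\,\big(\|(\Delta_M)_\Omega\|+\omega\big).\tag{12}$$

*Rounding.* Let $t\ne0$ be a nonnegative vector and $\ell$ a positive integer. Put $c=\|t\|_1/\ell$ and $J=\{a:t_a>c\}$. By (F), $t_{J^c}$ is the mean of a random vector with at most $\ell-|J|$ nonzero entries, all equal to $c$. That vector has norm at most $\|t\|_1/\sqrt\ell$.

Apply this to the singular values of $T_L$ with $\ell=(r-1)k$. Independently, apply it to the magnitudes of the entries of $T_M$ with $\ell=(r-1)s$. A zero tail is rounded to zero. Restoring singular vectors and signs gives a random pair $u$. Put $\bar u=\mathbb Eu$ and $h=\Delta-\bar u$. By construction:

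- $\langle h,\bar u\rangle=0$;
- every linear combination of $h$ and $u$ has rank at most $2k+(r-1)k$ and sparsity at most $rs$;
- $\bar u_L=\Pi T_L$ and $\bar u_M=(\Delta_M)_F$ for some $\Pi,F$, so $|\langle\bar u_L,\bar u_M\rangle|\le\chi(\Delta)$;
- $\|u\|\le(\|h\|+2\omega)/\sqrt{r-1}$, by (12).

Inequality (8) follows from $\mathcal B\Delta=\mathbb E\,\mathcal B(h+u)$, from (12), and from $\operatorname{rank}(\Delta_L-T_L)\le2k$.

*Test pairs.* Put $h_+=(1+\delta)h+\delta u$ and $h_-=(1-\delta)h-\delta u$. Expanding gives
$$\mathbb E\|\mathcal Bh_+\|^2-\mathbb E\|\mathcal Bh_-\|^2=4\delta\langle\mathcal Bh,\mathcal B\Delta\rangle.$$
Using the independence of $u_L$ and $u_M$, we also have
$$\begin{aligned}&(1-\delta)\mathbb E\|\Sigma h_+\|^2-(1+\delta)\mathbb E\|\Sigma h_-\|^2\\&\quad=2\delta\Big[(1-\delta^2)\big(\|\Sigma\Delta\|^2-\|\Sigma\bar u\|^2\big)-\delta^2\mathbb E\|\Sigma u\|^2\Big]\\&\quad=2\delta\Big[(1-\delta^2)\big(\|h\|^2+2\langle\Delta_L,\Delta_M\rangle\big)-\delta^2\mathbb E\|u\|^2-2\langle\bar u_L,\bar u_M\rangle\Big].\end{aligned}$$
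Apply the lower RIP bound to $h_+$ and the upper bound to $h_-$, and divide by $2\delta(1-\delta^2)$. This gives
$$\|h\|^2\le(1-g)(\|h\|+2\omega)^2+4r\Big(\|h\|\|\mathcal B\Delta\|+\chi(\Delta)+\xi\big(\|h\|^2+\mathbb E\|u\|^2\big)\Big).$$
For large $C$, the quantity $r\xi$ is a small fraction of $g$. Hence
$$g\|h\|^2\lesssim\big(\omega+r\|\mathcal B\Delta\|\big)\|h\|+\omega^2+r\chi(\Delta).$$
Solving for $\|h\|$ and using $\|\Delta\|\le2\|h\|+2\omega$ proves (9). ∎

### F. Proof of Lemma 5

Define
$$E_t=\frac{\|\zeta_t\|^2}N+\|z_t-x^*\|^2,\qquad F_t=\frac{\|\zeta_t\|^2}N+\|w_t-x^*\|^2 .$$
Fix $t$, and put $\tilde z=z_{t-1}+\mathcal B^*\zeta_{t-1}/N$. Lemma 4 applies to $w_t$ and to $\bar w$ with $\omega=R/\sqrt N$.

*The approximate projection.* We claim that
$$\langle\tilde z-w_t,x^*-w_t\rangle\lesssim(F_t+E_{t-1}+R^2)/N.\tag{13}$$
The sparse component contributes at most zero, because its projection is exact and its ball contains $M^*$.

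Write $Y=\tilde z_L$, $\widehat Y=(w_t)_L$, $\sigma_a=\sigma_a(Y)$ and $\hat\sigma_a=\sigma_a(\Pi Y)\le\sigma_a$. By von Neumann's trace inequality, the least value of $\|Y-X\|^2$ over matrices $X$ of rank at most $K$ in the nuclear norm ball is
$$\|Y\|^2-\max\Big\{\sum_{a\le K}(2\sigma_ac_a-c_a^2):c_a\ge0,\ \sum_ac_a\le\tau_1\Big\}.$$
The same formula with $\hat\sigma_a$ in place of $\sigma_a$ equals $\|Y-\widehat Y\|^2$. The maximizer above has $c_a\le\sigma_a$, so the two values differ by at most $2\sum_{a\le K}(\sigma_a^2-\hat\sigma_a^2)$. By (4), every such $X$ therefore satisfies
$$\|Y-\widehat Y\|^2\le\|Y-X\|^2+2kN^{-2}\sigma_{K+1}^2.\tag{14}$$

The matrix $Y'=\widehat Y+(L^*-\widehat Y)/N$ lies in the ball. Let $\eta$ be the sum of its singular values after the first $k$. Then $\eta\le\|\widehat Y-L^*\|_*$.

Form a random $X$ by keeping the first $k$ singular components of $Y'$ and replacing the rest by an average of $N^2k$ independent samples. Each sample is $\eta$ times one of the remaining unit rank-one components, chosen with probability proportional to its singular value. Then $X$ lies in the ball, has rank at most $K$, has mean $Y'$, and has variance at most $\eta^2/(N^2k)$. Taking expectations in (14) and expanding gives
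$$2N\langle Y-\widehat Y,L^*-\widehat Y\rangle\le\|\widehat Y-L^*\|^2+\|\widehat Y-L^*\|_*^2/k+2k\sigma_{K+1}^2 .$$
The first two terms are $O(F_t+R^2)$ by (8). For the third, the upper RIP bound gives $\sqrt k\,\sigma_k(\mathcal A^*\zeta)\le2\|\zeta\|$. Since $K\ge3k$, Weyl's inequality yields
$$\sqrt k\,\sigma_{K+1}\le\|z_{t-1}-x^*\|+2\|\zeta_{t-1}\|/N\lesssim\sqrt{E_{t-1}}.$$
This proves (13).

*Energy.* Expanding squares gives
$$\|w_t-x^*\|^2+\frac2N\langle\zeta_{t-1},\mathcal B(x^*-w_t)\rangle\le\|z_{t-1}-x^*\|^2+2\langle\tilde z-w_t,x^*-w_t\rangle,$$
$$\|\zeta_t\|^2=\|\zeta_{t-1}\|^2+2\langle\zeta_{t-1},\mathcal B(x^*-w_t)\rangle+2\langle\zeta_{t-1},\varepsilon\rangle+\|y-\mathcal Bw_t\|^2 .$$
Here $2\langle\zeta_{t-1},\varepsilon\rangle\le E_{t-1}+R^2$, and $\|y-\mathcal Bw_t\|^2\lesssim F_t+R^2$ by (8). Together with (13) and (6), this gives
$$(1-2/N)E_t+\tfrac14\|w_t-z_t\|^2\le F_t\le E_{t-1}+O\big((F_t+E_{t-1}+R^2)/N\big).\tag{15}$$
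Thus $E_t+R^2\le(1+O(1/N))(E_{t-1}+R^2)$. Since $E_0\le R^2$, we get $E_t,F_t\lesssim R^2$ for all $t\le N$. Summing (15) then gives $\sum_t\|w_t-z_t\|^2\lesssim R^2$.

By (7) and Cauchy–Schwarz, $\chi(\bar w-x^*)\lesssim R^2/\sqrt N$. Also $y-\mathcal B\bar w=\zeta_N/N$, so $\|\mathcal B(\bar w-x^*)\|\lesssim R/\sqrt N$. Substitute these bounds into (9) and use $r/(g\sqrt N)\le1$. ∎

### G. Proof of Lemma 6

Put $\Delta=x-x^*$. We have $\|\mathcal B\Delta\|\le2\|\Delta\|$, and $\|x-\mathcal Tx\|\le2\|\Delta\|$ by (6). This proves the first bound.

For the second, the lower RIP bound and (7) with $T=1$ give
$$\|\Delta\|^2\le\|\Sigma\Delta\|^2+2\chi(\Delta)\le2r\|\mathcal B\Delta\|^2+O\big((r\xi+N^{-1/2})\|\Delta\|^2+\rho(x)\|\Delta\|\big).$$
Absorb the quadratic term on the right, and use $\|\mathcal B\Delta\|\le\rho(x)+\|\varepsilon\|$. ∎

### H. Proof of Theorem 2

*Convergence.* Let $\rho=\rho(x_i)$. If $\rho\le\sqrt N\|\varepsilon\|$, then $\rho(x_{i+1})\le\rho$ and Lemma 6 give
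$$\|x_{i+1}-x^*\|\le C_0\sqrt r\,(\sqrt N+1)\|\varepsilon\|\le N\|\varepsilon\|.$$

Otherwise, Lemma 6 gives $\|x_i-x^*\|\le R:=2C_0\sqrt r\,\rho$. Hence
$$\big|\|L_i\|_*-\|L^*\|_*\big|\le\sqrt{2k}\,R\le\rho\sqrt{kN},$$
and the analogous bound holds for the $\ell_1$ norms. So some pair of radii in Step 1 satisfies the hypotheses of Lemma 5. The truncation in Step 2 at most doubles the error of that run. Both bounds of Lemma 6 then give
$$\|x_{i+1}-x^*\|\le C_0\sqrt r\,\big(8\|\bar w-x^*\|+2\|\varepsilon\|\big)\lesssim r^{3/2}g^{-1/2}N^{-1/4}\rho+\sqrt r\,\|\varepsilon\| .$$
Finally, $r^{3/2}g^{-1/2}N^{-1/4}\le C^{-1/4}$ and $\rho\le4\|x_i-x^*\|+\|\varepsilon\|$. The recursion follows for large $C$.

*Cost.* An iteration has $O(N^3)$ inner steps, each with one application of $\mathcal A$ and one of $\mathcal A^*$.

If $K\ge\min\{m,n\}$, a full SVD gives (4). Otherwise we use randomized simultaneous iteration [19, Theorems 1 and 6]. In $O(mnK\log(mn)/\epsilon)$ operations, and with probability at least $1/2$, it returns orthonormal vectors $f_1,\dots,f_K$ with
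$$\big|\|Y^Tf_a\|^2-\sigma_a(Y)^2\big|\le\epsilon\,\sigma_{K+1}(Y)^2\quad\text{for all }a\le K.$$
Taking $\epsilon=1/(2N^4)$ gives (4). Repeat $O(\log(Nmn))$ times and keep the largest $\|\Pi Y\|$. A union bound over the inner steps gives the stated probability.

Every other SVD concerns a matrix with a known factorization of rank at most $NK$. The entrywise operations require only sorting.

It remains to find $\lambda_j$ when $\|\gamma_j(0)\|>2\beta$, in which case $\beta<1/2$. Consider the grid consisting of $0$ and all powers of two in $\bigcup_a[\beta\sigma_a^2/4,\,4\sigma_a^2/\beta]$. It has $O(K\log n)$ points, and $\|\gamma_j\|\le\beta$ at the last one. Between consecutive points, one of two things happens:

- the argument doubles, so $\|\gamma_j\|$ at most halves; or
- every factor $\sigma_a^2/(\sigma_a^2+t)$ changes by at most $\beta/2$, and so does $\|\gamma_j\|$.

Hence the first grid point with $\|\gamma_j\|\le2\beta$ is a valid $\lambda_j$. Binary search finds it in $O(K\log(Kn))$ operations per column. Adding these costs proves the theorem. ∎

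## References

[1] A. Kyrillidis and V. Cevher, "Matrix ALPS: Accelerated low rank and sparse matrix reconstruction," *IEEE SSP Workshop*, 2012; arXiv:1203.3864.

[2] A. Waters, A. Sankaranarayanan and R. Baraniuk, "SpaRCS: Recovering low-rank and sparse matrices from compressive measurements," *NIPS*, 2011.

[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[4] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[5] E. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?," *J. ACM*, 2011.

[6] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, 2011.

[7] D. Hsu, S. Kakade and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

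[8] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, "Non-convex robust PCA," *NIPS*, 2014.

[9] J. Wright, A. Ganesh, K. Min and Y. Ma, "Compressive principal component pursuit," *Inf. Inference*, 2013.

[10] X. Zhang, L. Wang and Q. Gu, "A unified framework for nonconvex low-rank plus sparse matrix recovery," *AISTATS*, 2018; arXiv:1702.06525.

[11] J. Tanner and S. Vary, "Compressed sensing of low-rank plus sparse matrices," *Appl. Comput. Harmon. Anal.*, 2023; arXiv:2007.09457.

[12] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, 2001.

[13] S. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," *STOC*, 2018; P. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," *STOC*, 2018.

[14] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Relat. Fields*, 2016.

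[15] A. McDonald, M. Pontil and D. Stamos, "New perspectives on $k$-support and cluster norms," *J. Mach. Learn. Res.*, 2016.

[16] T. Tong, C. Ma and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *J. Mach. Learn. Res.*, 2021.

[17] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NIPS*, 2014; H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," *Inf. Inference*, 2020.

[18] W. Yin, S. Osher, D. Goldfarb and J. Darbon, "Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing," *SIAM J. Imaging Sci.*, 2008.

[19] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NIPS*, 2015; arXiv:1504.05477.

[20] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, 2017.
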